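# The Limits of Precision in Stock-Augmented Return Distribution Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stock-augmented distributional dynamic programming (Ávila Pires et al., 2025) finds near-optimal policies for steering a vector-valued discounted return to a target. We determine how close to the target any policy can get, as a function of the effective horizon $H=1/(1-\gamma)$. In every single-state MDP with bounded $m$-dimensional rewards, the smallest expected error is either exponentially small in $H$ or $\Theta(H^{1-k/2})$. The integer $k\in\{0,\dots,m\}$ is found by linear programming, and every value occurs. In every finite communicating MDP the error is $\Theta(H)$, $\Theta(\sqrt H)$ or $O(1)$, and its order below a constant is uncomputable. We also show that this precision does not carry over to homeostatic regulation of an undiscounted internal state. In single-state MDPs with $2\le k<\infty$, near-optimal discounted policies regulate that state no better, up to constants, than a policy that ignores its rewards.

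**Keywords:** distributional reinforcement learning, stock augmentation, homeostatic regulation, discounting, lower bounds

## 1. Introduction

Reinforcement learning (RL) usually asks an agent to collect as much reward as it can. Many tasks instead call for a particular amount, or for several quantities to meet given requirements. Ávila Pires et al. (2025) express these tasks as utilities of a vector-valued return. They solve them by distributional dynamic programming (DP), after augmenting the state with the *stock*, a rescaled sum of past rewards due to Bäuerle and Ott (2011).

Their guarantees compare the computed policy with the best policy, but do not say how far the best policy is from the target. That distance limits every possible improvement of their method, and its dependence on the discount is unclear. In their experiments, discounting is a suspected source of error, yet it also lets an agent obtain a fraction of a reward by collecting it late (their Section 7.1). They leave the relation between discount and timescale open (their Section 8).

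We find that the best error is governed by the side effects of corrections. Removing a deviation in one direction may add noise in a second, whose removal may add noise in a third. If each correction is postponed as long as possible, it shrinks the error by a factor of order $\sqrt H$. Our main lower bound shows that no policy does better.

### 1.1 Paper Summary and Contributions

1. We give matching lower and upper bounds for every single-state MDP whose optimal error is not exponentially small (Theorem 3). The lower bound covers all randomized history-based policies.
2. We classify communicating MDPs down to constant error (Theorem 4), and show that no algorithm can complete the classification below that level (Theorem 5).
3. We separate discounting from random termination. The two are equivalent for expected returns, but here their optimal errors differ polynomially and good policies do not transfer (Theorem 8).
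4. We extend the classification to all concave, piecewise-linear, positively homogeneous utilities (Corollary 9).

### 1.2 Paper Outline

Sections 2 and 3 set up the problem. Section 4 states the main bounds, proves the inequality behind them and discusses earlier work. Section 5 gives applications, and Section 6 lists open questions. The remaining proofs are in Appendices A to C.

## 2. Preliminaries

We consider Markov decision processes (MDPs) with finite state and action sets $\mathcal S$ and $\mathcal A$, a fixed initial state, and bounded rewards in $\mathbb R^m$. The law of $(R_{t+1},S_{t+1})$ depends only on $(S_t,A_t)$. An MDP is *communicating* if each state can be reached from every other with positive probability. Policies may be randomized and history-based.

For $\gamma\in(0,1)$, the return and the stock are
$$G\doteq\sum_{t\ge0}\gamma^tR_{t+1},\qquad C_{t+1}\doteq\frac{C_t+R_{t+1}}{\gamma},$$
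so that $C_0+G=\lim_t\gamma^tC_t$. We write $\|\cdot\|$ for the Euclidean norm and $\mathbf e_i$ for a standard basis vector, and we set $\gamma^\infty=0$.

All asymptotics are for a fixed MDP and objective, with $H\doteq1/(1-\gamma)\to\infty$. We write $a\lesssim b$ if $a\le\kappa b$ for all large $H$, where $\kappa$ depends on neither $\gamma$ nor the policy.

Suppose $f$ is Lipschitz and positively homogeneous of degree one. Let $\bar\pi_n$ be the greedy policy after $n$ steps of distributional value iteration, started from the point mass at zero. Theorem 6 and Lemma 12 of Ávila Pires et al. (2025) give
$$\sup_\pi\mathbb Ef(C_0+G^\pi)-\mathbb Ef(C_0+G^{\bar\pi_n})\lesssim H\gamma^n.\tag{1}$$
We use (1) to interpret our results, but not to prove them.

## 3. Reaching Targets with Discounted Returns

### 3.1 Problem Formulation

**Definition 1 (Optimal Error).** Let $\mathcal K$ be the convex cone generated by $v_1,\dots,v_p\in\mathbb R^m$, with $\mathcal K=\{0\}$ if $p=0$. A *target loss* is a Lipschitz, positively homogeneous function $\ell$ that lies between two positive multiples of $\operatorname{dist}(\cdot,\mathcal K)$. Its *optimal error* is
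$$\mathcal E(\gamma)\doteq\inf_\pi\mathbb E\,\ell(G^\pi).$$

Every norm is a target loss, which covers generating desired returns and homeostatic regulation. So is the constraint violation $\sum_i\alpha_i\max\{-x_i,0\}$ with all $\alpha_i>0$. A desired reward rate $g$ corresponds to the initial stock $-Hg$. Subtracting $g$ from every reward reduces this case to $C_0=0$, which we assume throughout.

### 3.2 Depth

First take an MDP with a single state. Its set $I$ of *items* consists of the actions and of $p$ *slack items*, where slack item $i$ has the deterministic reward $-v_i$. Let $\mu_i$ be the mean reward of item $i$, and let $\mu(x)\doteq\sum_ix_i\mu_i$ for $x\in\mathbb R^I$.

**Definition 2 (Depth).** Let $Q_0\doteq I$ and $L_0\doteq\mathbb R^m$. For $j\ge1$, let
$$\begin{aligned}
B_j&\doteq\bigcup\{\operatorname{supp}x:\ x\ge0,\ \operatorname{supp}x\subseteq Q_{j-1},\ \mu(x)=0\},\\
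L_j&\doteq\operatorname{span}\{\mu_i:i\in B_j\},\\
Q_j&\doteq\{i\in B_j:\text{the reward of }i\text{ lies in }L_j\text{ almost surely}\}.
\end{aligned}$$
The *depth* $k$ is the number of indices $j\ge1$, possibly infinite, for which $B_j$ contains an action.

The items in $B_j$ can be balanced against one another, and $L_j$ holds the deviations they can correct. The set $Q_j$ keeps only the items whose own noise can be corrected in this way.

We have $Q_0\supseteq B_1\supseteq Q_1\supseteq\cdots$, and the rewards of items in $B_j$ lie in $L_{j-1}$. If $L_j=L_{j-1}$, then $B_j=Q_j=B_{j+1}$ and the sequence is constant from there on. A finite depth therefore satisfies $k\le m$. Each $B_j$ can be found with one linear program per item.

The depth of a general MDP is the depth of its *single-state relaxation*. The relaxation has one action for each pair $(s,a)$, with reward $(R,\mathbf e_{S'}-\mathbf e_s)$, where $(R,S')$ is the outcome of taking $a$ in $s$. Its target cone is $\mathcal K\times\{0\}$.

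### 3.3 Example: Remedies with Side Effects

Fix $k\ge1$, and take $m=k$ and $\ell=\|\cdot\|$. With $\zeta$ a fresh uniform sign at each step, the actions and their rewards are
$$a_0:\ \zeta\mathbf e_1,\qquad a_i^\pm:\ \pm\mathbf e_i+\zeta\mathbf e_{i+1}\quad(1\le i<k).$$
Resting disturbs the first variable, and adjusting a variable disturbs the next one.

For $j\le k$, the set $B_j$ consists of the actions with subscript at most $k-j$, and $L_j$ is spanned by $\mathbf e_1,\dots,\mathbf e_{k-j}$. Thus $Q_k$ is empty and the depth is $k$.

## 4. Bounds on the Optimal Error

### 4.1 Single-State MDPs

**Theorem 3 (Optimal Error with One State).** *For every single-state MDP and target loss with finite depth $k$,*
$$\mathcal E(\gamma)=\Theta\big(H^{1-k/2}\big).$$
*If the depth is infinite, then $\mathcal E(\gamma)\le e^{-\Omega(H)}$.*

*Possible orders.* In dimension $m$, the orders that are not exponentially small are exactly
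$$H,\quad H^{1/2},\quad 1,\quad H^{-1/2},\quad\dots,\quad H^{1-m/2}.$$
A single action with nonzero mean gives the first, and Section 3.3 gives the others. In particular, an error of $o(H^{1-m/2})$ implies an exponentially small optimal error.

*Consequence for distributional DP.* By (1) with $f=-\ell$, the policy $\bar\pi_n$ attains the optimal order once $n\ge\frac k2H\log H$. More computation, a richer state augmentation or a different return representation can then gain at most a constant factor.

### 4.2 Communicating MDPs

**Theorem 4 (Optimal Error in Communicating MDPs).** *For every communicating MDP and target loss, $\mathcal E(\gamma)$ is $\Theta(H)$ if the depth is $0$, is $\Theta(\sqrt H)$ if the depth is $1$, and is $O(1)$ otherwise.*

For the expected return, the optimal value is a rational function of $\gamma$ near $1$ (Blackwell, 1962), and its order can be computed from rational data. Nothing similar holds for the optimal error.

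**Theorem 5 (Uncomputability of Lower Orders).** *Let $\ell=\|\cdot\|$. No algorithm distinguishes $\mathcal E(\gamma)=O(H^{-3})$ from $\mathcal E(\gamma)=\Omega(H^{-11/4})$, even for deterministic communicating MDPs with integer reward vectors.*

### 4.3 Analysis Overview

From time $t$ onward, the agent can move its return by about $H\gamma^t$, at the price of noise of size $\sqrt H\gamma^t$. To correct a deviation of size $d$, it can wait until $H\gamma^t$ is comparable to $d$, that is, until the stock has size of order $H$. The correction then leaves a deviation of size $d/\sqrt H$. Our upper bound repeats this along $B_k,B_{k-1},\dots,B_1$.

For the lower bound, we must show that no policy has a better exchange rate. An adaptive agent can use a noisy action until the noise happens to cancel, so a variance calculation does not bound its expected error. The following inequality does, with no logarithmic loss. Its proof is a stopping argument of the kind used for martingale square functions (Burkholder, 1973).

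**Lemma 6 (Cost of Noise).** *Let $H\ge1$. Let $w_0\ge w_1\ge\dots\ge0$ satisfy $\sum_{u\ge t}w_u\le2Hw_t$ for all $t$. Let $\xi_1,\xi_2,\dots$ be martingale differences with $\|\xi_t\|\le\beta$, and let $M\doteq\sum_tw_t\xi_{t+1}$. Then*
$$\mathbb E\sum_tw_t\|\xi_{t+1}\|^2\le4\beta\sqrt H\,\mathbb E\|M\|.$$

*Proof.* We may assume $\beta=1$ and $w_0>0$. Let $M_t\doteq\sum_{u<t}w_u\xi_{u+1}$, and let $\sigma\ge1$ be the first time at which $\|M_t\|\ge\sqrt Hw_t$. The terms with $t\ge\sigma$ sum to at most $2Hw_\sigma\le2\sqrt H\|M_\sigma\|$.

For the earlier terms, put $\nu\doteq\min\{\sigma,n\}$ with $n\ge1$. Since $1/w_t$ is nondecreasing, summation by parts gives
$$\mathbb E\sum_{t<\nu}w_t\|\xi_{t+1}\|^2=\mathbb E\sum_{t<\nu}\frac{\|M_{t+1}\|^2-\|M_t\|^2}{w_t}\le\mathbb E\frac{\|M_\nu\|^2}{w_{\nu-1}}.$$
We have $\|M_\nu\|\le(\sqrt H+1)w_{\nu-1}$, so the right-hand side is at most $2\sqrt H\,\mathbb E\|M_\nu\|$.

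The process $\|M_t\|$ is a bounded submartingale. Hence $\mathbb E\|M_\sigma\|$ and $\mathbb E\|M_\nu\|$ are at most $\mathbb E\|M\|$. Let $n\to\infty$ and add the two bounds. ∎

### 4.4 Previous Results

Moghimi, Coache and Ku (2026) extend stock-augmented DP to general discount functions, with bounds that, like (1), are relative to the optimum. Bertrand et al. (2026) study the probability of hitting a scalar target exactly at a fixed discount. We know of no earlier classification of the optimal error as $\gamma\to1$.

Distinctions between square-root and faster rates are known in approachability (Mannor and Perchet, 2013) and in discounted allocation without money (Blanchard and Jaillet, 2024). The latter work also finds exponential rates in some cases.

The closest work in method is that of Ajdarów (2025), who classifies the termination time of MDPs with undiscounted counters. That analysis also alternates a linear programming dichotomy with a subspace of correctable fluctuations. Its bounds hold in probability and up to an arbitrarily small power. Ours concern an expected discounted error and are tight up to constants. Definition 2 also resembles facial reduction (Borwein and Wolkowicz, 1981), whose number of steps controls error bounds for linear matrix inequalities (Sturm, 2000).

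## 5. Applications

### 5.1 Generating Desired Returns

Call a policy *blind* if it draws its whole action sequence in advance. With one state, this includes all Markov policies without stock, even time-dependent ones.

**Proposition 7.** *For a single-state MDP with $\ell=\|\cdot\|$ and depth $1\le k<\infty$, the optimal error among blind policies is $\Theta(\sqrt H)$.*

In these problems, stock therefore improves precision by a factor of exactly $\Theta(H^{(k-1)/2})$.

### 5.2 Homeostatic Regulation

In the model of Keramati and Gutkin (2011), the deviation from the setpoint is an undiscounted sum $X_t\doteq\sum_{u<t}R_{u+1}$, and the agent maximizes discounted drive reduction. With Euclidean drive, it minimizes
$$\mathcal T(\pi)\doteq\mathbb E\sum_t\gamma^t\big(\|X_{t+1}\|-\|X_t\|\big)=\mathbb E\|X_\tau\|,$$
where $\tau$ is an independent termination time with $\mathbb P(\tau>t)=\gamma^t$. The infinite-horizon variant of Ávila Pires et al. (2025, Section 5.4) minimizes $\mathbb E\|G\|$ instead. Every policy has $\mathbb EX_\tau=\mathbb EG$, but the two problems are far apart.

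**Theorem 8 (Discounting versus Termination).** *Consider a single-state MDP with $\ell=\|\cdot\|$ and depth $2\le k<\infty$.*

1. *We have $H^{2^{-k}}\lesssim\inf_\pi\mathcal T(\pi)\lesssim H^{1/3}$.*
2. *If policies $\pi_\gamma$ have discounted error $o(H^{1/4})\cdot\mathcal E(\gamma)$, then $\mathcal T(\pi_\gamma)=\Omega(\sqrt H)$.*

For $k\ge3$, the optimal discounted error tends to zero while the optimal error under termination diverges.

A blind zero-mean mixture of actions already has $\mathcal T=O(\sqrt H)$. By (1), part 2 applies to $\bar\pi_n$ for all $n\ge\frac k2H\log H$. The guarantee for discounted distributional DP therefore cannot be extended to a constant-factor guarantee for $\mathcal T$ at the same $\gamma$.

### 5.3 Trading Off Return and Constraint Violation

A linear objective with penalties for constraint violation is a minimum of finitely many linear functions. For any such $f$, let $f^*$ be the maximum of $f(\mu(x))$ over stationary state-action distributions $x$, where $\mu(x)$ is the mean reward under $x$.

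**Corollary 9.** *In a communicating MDP, $\sup_\pi\mathbb Ef(G^\pi)$ is either $Hf^*-\Theta(\sqrt H)$ or $Hf^*+O(1)$. With one state, its gap to $Hf^*$ is either $\Theta(H^{1-k/2})$ for an integer $k\ge1$, or exponentially small.*

## 6. Conclusion

The depth determines how precisely a discounted return can be controlled in single-state MDPs, and it does so down to constant error in communicating MDPs. At finite depth, errors below $\sqrt H$ come from postponing corrections until discounting has made their side effects small. The same delay prevents near-optimal policies from regulating an undiscounted quantity.

### 6.1 Open Theoretical Questions

*Do half-integer exponents persist when every stationary policy is ergodic?* The MDPs in Theorem 5 let the agent wait indefinitely, so they do not rule this out.

*What is the exact order under termination?* The two bounds in part 1 of Theorem 8 do not match.

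*What happens near an instance of finite depth?* Small changes to the reward laws can change the depth, and our constants are not uniform over such changes.

## Appendix A. Analysis of Single-State MDPs

Let $P_j$ be the orthogonal projection onto $L_j^\perp$. A *plan* is a nonnegative $x\in\mathbb R^I$ whose action coordinates sum to one.

### A.1 Separators and Plans

**Lemma 10.** *For every $j\ge1$, there is a vector $\theta_j$ with $\theta_j\cdot\mu_i=0$ for $i\in B_j$ and $\theta_j\cdot\mu_i\ge1$ for $i\in Q_{j-1}\setminus B_j$.*

*Moreover, there is $\rho>0$ such that, for $1\le j\le k$ and $v\in L_j$ with $\|v\|\le\rho$, there is a plan $x_j(v)$ supported in $B_j$ with mean $v$. These plans are affine in $v$ and uniformly bounded.*

*Proof.* If $i\in Q_{j-1}\setminus B_j$, then $-\mu_i$ is outside the cone generated by the means of $Q_{j-1}$. Farkas' lemma gives a linear functional that is nonnegative on this cone and equals $1$ at $\mu_i$. Let $\theta_j$ be the sum of these functionals. Pairing it with the zero-mean combinations that define $B_j$ shows that it vanishes on the means of $B_j$.

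For $j\le k$, summing and normalizing such combinations gives a zero-mean plan $x^0$ with support exactly $B_j$. Let $y:L_j\to\mathbb R^{B_j}$ be a linear right inverse of $\mu$, and set
$$x_j(v)\doteq y(v)+\Big(1-\sum_{a\in\mathcal A}y_a(v)\Big)x^0.$$
This is nonnegative for small $v$. There are finitely many distinct sets $B_j$, so one $\rho$ suffices. ∎

### A.2 The Lower Bound in Theorem 3

Fix a policy. For each action $a$, let $U_a\doteq\sum_t\gamma^t\mathbb I(A_t=a)$. For the slack items, choose $U_i\ge0$ so that $\sum_iU_iv_i$ is the projection of $G$ onto $\mathcal K$. By Carathéodory's theorem we can use linearly independent generators, which makes this choice bounded and measurable.

Put $\xi_{t+1}\doteq R_{t+1}-\mu_{A_t}$ and $M\doteq\sum_t\gamma^t\xi_{t+1}$. Then
$$Z\doteq\mu(U)+M$$
has norm $\operatorname{dist}(G,\mathcal K)$. Write $U(J)\doteq\sum_{i\in J}U_i$, and define
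$$z\doteq\mathbb E\|Z\|,\qquad b_j\doteq\mathbb EU(I\setminus B_j),\qquad q_j\doteq\mathbb EU(I\setminus Q_j).$$

We have $\mathbb EZ=\mu(\mathbb EU)$. Pair this identity with $\theta_j$. Items in $B_j$ contribute zero, items in $Q_{j-1}\setminus B_j$ contribute at least $b_j-q_{j-1}$, and the others contribute $O(q_{j-1})$. Hence
$$b_j\lesssim z+q_{j-1}.\tag{2}$$
Since $P_j\mu_i=0$ for $i\in B_j$, applying $P_j$ to $Z$ gives
$$\mathbb E\|P_jM\|\lesssim z+b_j.\tag{3}$$
Each item of $B_j\setminus Q_j$ is an action whose reward has positive variance after applying $P_j$. Lemma 6, applied to the differences $P_j\xi_t$, therefore gives
$$q_j-b_j\lesssim\sqrt H\,\mathbb E\|P_jM\|.\tag{4}$$

Together, (2) to (4) give $z+q_j\lesssim\sqrt H(z+q_{j-1})$. As $q_0=0$,
$$z+q_j\lesssim H^{j/2}z.\tag{5}$$
No action belongs to $B_{k+1}$, so $H=U(\mathcal A)\le b_{k+1}\lesssim H^{k/2}z$. ∎

### A.3 The Upper Bound in Theorem 3

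The case $k=0$ follows from bounded rewards, so assume $k\ge1$.

To *use* a plan $x$, the agent draws an action from its action coordinates and records the virtual reward $\tilde R\doteq R-\sum_{i=1}^px_iv_i$. This reward is bounded and has conditional mean $\mu(x)$. Let $\tilde C_t$ and $\tilde G$ be the corresponding stock and return. Since $G-\tilde G\in\mathcal K$, it suffices to bound $\mathbb E\|\tilde G\|$.

*One stage.* Let $\delta_j\doteq6^{-j}\rho$. Stage $j$ lasts while $\|\tilde C_t\|\le\delta_jH$, and uses the plan
$$x_j\big(-(1-\gamma^2)(\mathrm{Id}-P_j)\tilde C_t\big).$$
The argument of $x_j$ has norm at most $2\delta_j\le\rho$.

Count time from the start of the stage, and suppose $\tilde C_0\in L_j$ and $\|\tilde C_0\|\le\delta_jH/3$. Let $\sigma$ be the duration of the stage. Let $\xi_{t+1}$ be the centered virtual reward for $t<\sigma$, and zero afterwards. Unrolling the stock recursion gives, for $t\le\sigma$,
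$$\tilde C_t=\gamma^t\tilde C_0+N_t+\gamma^{-t}M_t,$$
where
$$N_t\doteq\sum_{u<t}\gamma^{t-u-2}(\mathrm{Id}-P_j)\xi_{u+1},\qquad M_t\doteq\sum_{u<t}\gamma^uP_j\xi_{u+1}.$$
If $\sigma<\infty$, then $\|N_\sigma\|>\delta_jH/3$ or $\|M_\sigma\|>\gamma^\sigma\delta_jH/3$.

The squared coefficients in $N_t$ sum to $O(H)$. Azuma's inequality, applied to each coordinate, gives $\mathbb P(\|N_t\|>\delta_jH/3)\le e^{-\Omega(H)}$ uniformly in $t$. Also, $\mathbb E\|M_\sigma\|^2\lesssim H$. Thus
$$\mathbb E\gamma^\sigma\le He^{-\Omega(H)}+\frac{3\,\mathbb E\|M_\sigma\|}{\delta_jH}\lesssim H^{-1/2}.\tag{6}$$

*Chaining stages.* For finite $k$, run stages $k,k-1,\dots,1$ from stock zero, and then repeat any action. The virtual rewards of stage $j$ lie in $L_{j-1}$. For large $H$, its final stock has norm at most $2\delta_jH=\delta_{j-1}H/3$. Each stage therefore meets its starting conditions.

Let $T$ be the total duration of the stages. Applying (6) conditionally at the start of each stage gives $\mathbb E\gamma^T\lesssim H^{-k/2}$. If $T<\infty$, then $\|\tilde G\|\lesssim H\gamma^T$. If $T=\infty$, the virtual stock stays bounded and $\tilde G=0$. Hence $\mathbb E\|\tilde G\|\lesssim H^{1-k/2}$.

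For infinite depth, run a single stage $j$ with $L_j=L_{j-1}$. Then $M_t=0$, and the first inequality in (6) gives an exponentially small error. ∎

## Appendix B. Analysis of Communicating MDPs

### B.1 Proof of Theorem 4

Every policy of the MDP can be run in the relaxation. The appended coordinates of its return are
$$\sum_t\gamma^t(\mathbf e_{S_{t+1}}-\mathbf e_{S_t})=-\mathbf e_{S_0}+(1-\gamma)\sum_t\gamma^t\mathbf e_{S_{t+1}},$$
which has norm at most $2$. The lower bounds thus follow from Theorem 3. The upper bound for depth $0$ is immediate.

For the other upper bounds, take the sets and plans of the relaxation. Virtual rewards in $\mathbb R^m$ are defined as in Appendix A.3.

**Lemma 11 (Executing a Plan).** *Let $x=x_j((v,0))$ be a plan from Lemma 10, and let $J$ be a finite or infinite time interval starting at $t_0$. From any state, the agent can act during $J$ so that*
$$\mathbb E\Big\|\sum_{t\in J}\gamma^t(\tilde R_{t+1}-v)\Big\|^2\lesssim\gamma^{2t_0}H,$$
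*with $(S_t,A_t)\notin\operatorname{supp}x$ on $O(1)$ steps in expectation. The constants do not depend on $v$ or $J$.*

*Proof.* The appended coordinates of $\mu(x)$ vanish. The action coordinates of $x$ therefore lie in the polytope $\mathcal X$ of stationary state-action distributions.

Each vertex of $\mathcal X$ is the stationary distribution of a recurrent class of a deterministic policy. Indeed, choosing one supported action at each supported state yields such a distribution within the support of the vertex, and extremality forces equality.

Write the action coordinates of $x$ as a convex combination of vertices. Split $J$ into consecutive pieces, one per vertex, whose discounted lengths have the prescribed proportions up to an additive $2\gamma^{t_0}$. In each piece, take uniformly random actions until the recurrent class is reached, and then follow its policy. The travel times have bounded second moments because the MDP is communicating.

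Within a class with average reward $\bar\mu$, the Poisson equation gives
$$R_{t+1}-\bar\mu=\xi_{t+1}+h(S_t)-h(S_{t+1}),$$
with $h$ bounded and $\xi_t$ bounded martingale differences. The discounted martingale sum has second moment $O(\gamma^{2t_0}H)$. The $h$ terms, the travel and the rounding each contribute $O(\gamma^{t_0})$ in $L^2$. There are finitely many vertices, so the constants are uniform. ∎

For depth $1$, execute $x_1(0)$ on $[0,\infty)$. This gives error $O(\sqrt H)$.

Now let the depth be at least $2$, and let $L\doteq\{v:(v,0)\in L_1\}$. Put $t_i\doteq i\lceil H\rceil$ and $w_i\doteq\gamma^{t_i}$. For $H\ge2$, we have $1/8\le w_{i+1}/w_i\le1/2$.

Execute $x_2(0)$ on successive blocks $[t_i,t_{i+1})$. Let $\Delta_i$ be the contribution of block $i$ to $\tilde G$. Conditionally on the past,
$$\mathbb E\|\Delta_i\|^2\lesssim w_i^2H,\qquad\mathbb E\operatorname{dist}(\Delta_i,L)\lesssim w_i.\tag{7}$$
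The first bound is Lemma 11. For the second, $x_2(0)$ is supported in $Q_1$, so $(\tilde R_{t+1},\mathbf e_{S_{t+1}}-\mathbf e_{S_t})$ lies in $L_1$ except on $O(1)$ steps in expectation. The appended coordinates of the block sum have norm at most $2w_i$. Finally,
$$\operatorname{dist}(v,L)\lesssim\operatorname{dist}((v,u),L_1)+\|u\|,$$
because both sides are seminorms and the left vanishes whenever the right does.

Let $Y_i$ be the projection of $\sum_{l<i}\Delta_l$ onto $L$. Let $n$ be the first index with $\|Y_n\|>\rho Hw_n/16$. At time $t_n$, stop using blocks and execute $x_1((v,0))$ forever, where $v$ is $-Y_n/(Hw_n)$, shortened to length $\rho$ if necessary. Then $\|\tilde G\|$ is at most the sum of three terms.

1. The components outside $L$ contribute $\sum_{i<n}\operatorname{dist}(\Delta_i,L)$.
2. Shortening $v$ contributes $\max\{\|Y_n\|-\rho Hw_n,0\}$. Since $\|Y_{n-1}\|\le\rho Hw_n/2$, this is at most
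$$\max\{\|\Delta_{n-1}\|-\rho Hw_n/2,\,0\}\lesssim\sum_{i<n}\frac{\|\Delta_i\|^2}{Hw_i}.$$
3. The final execution contributes an error whose conditional mean, by Lemma 11, is at most of order
$$w_n\sqrt H\lesssim\frac{\|Y_n\|}{\sqrt H}\le\frac1{\sqrt H}\sum_{i<n}\|\Delta_i\|.$$

If $n=\infty$, then $Y_i\to0$ and only the first term remains. By (7), each term has expectation $O(\sum_iw_i)=O(1)$. ∎

### B.2 Proof of Theorem 5

It is undecidable whether an integer polynomial has a zero in positive integers (Matiyasevich, 1970). Introduce variables for intermediate products and use $2xy=(x+y)^2-x^2-y^2$. This gives an equivalent system in positive integers $x_1,\dots,x_n$, made of linear equations and equations $x_j^2=x_l$.

*Construction.* The agent traverses a chain of positions $0,\dots,2n$. It must advance from position $0$ at time $t_0=0$. At every other position $i$ it may wait, and it advances at a time $t_i$ of its choice, possibly infinite. Put
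$$\epsilon\doteq1-\gamma,\qquad d_i\doteq t_i-t_{i-1},\qquad p_i\doteq\gamma^{t_{i-1}}-\gamma^{t_i}.$$
Identify $x_j$ with $d_{2j-1}$, and add the linear equations $d_{2j-1}=d_{2j}$. We give the return the following coordinates.

| Purpose | Coordinate of the return |
|---|---|
| Linear equation $\sum_i\alpha_id_i=\alpha_0$ | $\epsilon\sum_i\alpha_ip_i-\alpha_0\epsilon^2$ |
| Equation $x_j^2=x_l$ | $p_{2j-1}-p_{2j}-\epsilon p_{2l-1}$ |
| Clock | $\epsilon^2(1-\gamma^{t_{2n}})$ |

Each coordinate has the form $\sum_i\gamma^{t_i}r_i(\gamma)$, where the $r_i$ are integer polynomials of degree at most two. It is realized by paying the coefficients of $r_i$ on three consecutive steps from $t_i$. Pending payments are stored in the state. The resulting MDP is finite, deterministic and independent of $\gamma$, and it ends in an idle state.

*Analysis.* Write $T\doteq t_{2n}$ and suppose $T\le\epsilon^{-1/4}$. Then $p_i=\epsilon d_i+O(\epsilon^2T^2)$, so a linear coordinate equals
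$$\epsilon^2\Big(\sum_i\alpha_id_i-\alpha_0\Big)+O(\epsilon^3T^2).$$
If all linear equations hold, then $p_{2j-1}-p_{2j}=\gamma^{t_{2j-2}}(1-\gamma^{x_j})^2$. A square coordinate then equals
$$\epsilon^2(x_j^2-x_l)+O(\epsilon^3T^3).$$
If the system has a solution, following it makes $T$ constant and every coordinate $O(\epsilon^3)$.

Suppose there is no solution. A trajectory with $T\le\epsilon^{-1/4}$ violates a linear equation, or satisfies them all and violates a square equation. Some coordinate then has magnitude at least $\epsilon^2-O(\epsilon^{9/4})$. On every other trajectory the clock is $\Omega(\epsilon^{11/4})$. These bounds hold pathwise, so they cover randomized policies.

*Making the MDP communicating.* Discard unreachable states. Add an action from the idle state to the initial state that pays $1$ in a new coordinate. A pass that follows a reset at time $u$ contributes $O(\gamma^u)$ to the return, while the reset adds $\gamma^u$ to the new coordinate. The return of the first pass therefore has norm $O(\|G\|)$, which preserves the lower bound. The upper bound is attained without resets. ∎

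## Appendix C. Proofs for Section 5

We keep the notation of Appendix A.2. For Proposition 7 and Theorem 8 there are no slack items.

### C.1 Proof of Proposition 7

Drawing actions independently from $x_1(0)$ gives $\mathbb E\|G\|^2\lesssim H$.

For the lower bound, condition on the action sequence. Then $\|\mu(U)\|=\|\mathbb EG\|\le z$, and so $\mathbb E\|M\|\le2z$. Let $D$ be the set of actions with deterministic rewards. Lemma 6 gives $U(\mathcal A\setminus D)\lesssim\sqrt Hz$.

No mixture of actions in $D$ has mean zero, since its support would lie in every $B_j$. A separating functional gives $U(D)\lesssim\|\mu(U)\|+U(\mathcal A\setminus D)$. Hence $H\lesssim\sqrt Hz$. ∎

### C.2 Proof of Theorem 8

*Part 1, lower bound.* Here let $z\doteq\mathbb E\|X_\tau\|$. Since $\mathbb EX_\tau=\mu(\mathbb EU)$, inequality (2) still holds.

For $\lambda\ge1$, let $\phi(x)\doteq(\lambda^2+\|P_jx\|^2)^{1/2}$. This function is convex and $1$-Lipschitz. Its Hessian on $L_j^\perp$ is at least $\lambda^2/\phi^3$ times the identity. The conditional mean of $\phi(X_{t+1})-\phi(X_t)$ is therefore:

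- at least $-O(1)$ for every action;
- nonnegative for actions in $B_j$;
- at least $\Omega(1/\lambda)$ for actions in $B_j\setminus Q_j$, provided $\|X_t\|\le\lambda$.

The expected increments, weighted by $\gamma^t$, sum to $\mathbb E\phi(X_\tau)-\phi(0)\le z$. By Markov's inequality, $\sum_t\gamma^t\mathbb P(\|X_t\|>\lambda)\le Hz/\lambda$. It follows that
$$q_j-b_j\lesssim\lambda(z+b_j)+Hz/\lambda.$$
Take $\lambda=H^{2^{-j}}$. Induction with (2) gives $z+q_j\lesssim H^{1-2^{-j}}z$. Thus $H\le b_{k+1}\lesssim H^{1-2^{-k}}z$.

*Part 1, upper bound.* Let $Y_t\doteq(\mathrm{Id}-P_1)X_t$ and $\lambda\doteq H^{1/3}$. Use $x_2(0)$ when $\|Y_t\|\le\lambda$, and use $x_1(-\rho Y_t/\|Y_t\|)$ otherwise.

The conditional mean increment of $\|Y_t\|^2$ is at most $O(1)-2\rho\|Y_t\|\mathbb I(\|Y_t\|>\lambda)$. Summing with weights $\gamma^t$ gives
$$\sum_t\gamma^t\,\mathbb E\big[\|Y_t\|\,\mathbb I(\|Y_t\|>\lambda)\big]\lesssim H.$$
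Hence $\mathbb E\|Y_\tau\|\le\lambda+O(1)$, and the second plan is used $O(H/\lambda)$ times before $\tau$ in expectation. The martingale $P_1X_t$ moves only at those times, so $\mathbb E\|P_1X_\tau\|^2\lesssim H/\lambda$. Both components of $X_\tau$ thus have expected norm $O(H^{1/3})$.

*Part 2.* Suppose the discounted error is at most $KH^{1-k/2}$, where $1\le K=o(H^{1/4})$. By (2), (3) and (5),
$$b_{k-1}+\mathbb E\|P_{k-1}M\|\lesssim K.$$
Let $n\doteq KH^{1/4}$, so that $n=o(\sqrt H)$. Let $\Gamma$ be the event that at most $n$ steps before time $2H$ use actions outside $Q_{k-1}$. We first show that $\mathbb P(\Gamma^c)=o(1)$.

On these steps $\gamma^t\ge1/16$, so actions outside $B_{k-1}$ are used $O(K)$ times in expectation. Let $\sigma$ be the first time at which the partial sum $P_{k-1}M_t$ has norm at least $\sqrt n$. Optional stopping gives
$$\mathbb P(\sigma<\infty)\lesssim K/\sqrt n,\qquad\mathbb E\|P_{k-1}M_\sigma\|^2\lesssim\sqrt n\,\mathbb E\|P_{k-1}M_\sigma\|\lesssim K\sqrt n.$$
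By the second bound, actions in $B_{k-1}\setminus Q_{k-1}$ are used $O(K\sqrt n)$ times in expectation before $\min\{\sigma,2H\}$. Markov's inequality now gives $\mathbb P(\Gamma^c)\lesssim K/\sqrt n=o(1)$.

Fix an integer $T\in[H,2H]$. Redefine $U$, $M$, $z$, $b_j$ and $q_j$ with the weights $\mathbb I(t<T)$ in place of $\gamma^t$. Then $X_T=\mu(U)+M$ and $z=\mathbb E\|X_T\|$. These weights satisfy the hypothesis of Lemma 6, so (2) and (4) remain valid.

We have $\mathbb EM=0$ and $\mathbb E\|M\|^2\lesssim H$. By the Cauchy–Schwarz inequality,
$$\|\mathbb E[M\,\mathbb I(\Gamma)]\|\le\mathbb E[\|M\|\,\mathbb I(\Gamma^c)]=o(\sqrt H).$$
Pair $X_T=\mu(U)+M$ with $\theta_k$, and take expectations on $\Gamma$. Since $U(I\setminus Q_{k-1})\le n$ there,
$$\mathbb E[U(I\setminus B_k)\,\mathbb I(\Gamma)]\lesssim z+o(\sqrt H).$$
Applying $P_k$ to the same identity on $\Gamma$, and using the bound for $M$ on $\Gamma^c$, gives $\mathbb E\|P_kM\|\lesssim z+o(\sqrt H)$. Also $b_k\lesssim z+o(H)$, because $U(I)=T$.

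By (4), $q_k\lesssim\sqrt Hz+o(H)$. By (2),
$$T=b_{k+1}\lesssim\sqrt Hz+o(H).$$
Therefore $\mathbb E\|X_T\|=\Omega(\sqrt H)$, uniformly over $T\in[H,2H]$. The independent time $\tau$ falls in this interval with probability bounded away from zero. ∎

### C.3 Proof of Corollary 9

Write $f(x)=\min_{w\in W}w\cdot x$ with $W$ finite. The minimax theorem gives $w^*$ in the convex hull of $W$ with $\max_{x\in\mathcal X}w^*\cdot\mu(x)=f^*$. Linear programming duality gives $h:\mathcal S\to\mathbb R$ with
$$D(s,a)\doteq f^*+h(s)-\mathbb E[w^*\cdot R+h(S')\mid s,a]\ge0.$$

Append $D(S_t,A_t)$ to the reward, and let $G_D$ be its return. Define
$$\ell(x,y)\doteq\max_{w\in W}(w^*-w)\cdot x+|y|.$$
This function is nonnegative, and its zero set is a polyhedral cone. Hoffman's (1952) theorem bounds the distance to a nonempty polyhedron by a constant times the largest violation of its defining inequalities. Hence $\ell$ is a target loss.

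For every policy,
$$Hf^*-\mathbb Ef(G)=\mathbb E\,\ell(G,G_D)-\mathbb E\sum_t\gamma^t\big(h(S_t)-h(S_{t+1})\big).$$
The last sum is $O(1)$, and it is zero with one state. A distribution in $\mathcal X$ that attains $f^*$ has its mean extended reward in the zero set of $\ell$, so the depth is at least one. Theorems 3 and 4 complete the proof. ∎
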